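\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\Lev}{\mathcal L}
\newcommand{\D}{\mathcal D}

\newtheorem{Th}{Theorem}[section]
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\title[Spearman Spectra under Arbitrary Linear Mixing]{Spectra of Spearman correlation matrices for scale mixtures with arbitrary linear mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 62H20}
\keywords{Spearman correlation matrices, scale mixtures, elliptical distributions, domain of attraction, Mar\v cenko--Pastur law}

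\begin{document}

\begin{abstract}
We determine the asymptotic spectrum of the Spearman correlation matrix of $T$ observations $x_t=\sigma_tA\bxi_t\in\R^N$ when $N/T\to q\in(0,\infty)$. Here $\sigma_t$ is a common random scale, $\bxi_t$ has i.i.d.\ coordinates and $A$ is deterministic. Bouchaud, Bousseyroux, Espana and Smerlak treated $A=I$. We allow every $A$, whatever its width, rank or norm, provided the coordinates of $\bxi_t$ lie in the domain of attraction of the normal law. The spectrum then follows a matrix Mar\v cenko--Pastur equation, driven by the conditional second moments of the rank scores given a latent variable with few values. The tail condition is sharp. For every continuous symmetric law outside this domain, there are orthogonal mixings for which the population Spearman matrix is the identity while the sample spectrum has unbounded support in the limit. The equation also holds for all elliptical distributions with continuous marginals, and for arbitrary tails when $A$ is sparse.
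\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a correlation matrix estimated from $T$ observations of $N$ variables stay away from their population values when $N$ and $T$ are comparable. For sample covariance matrices this distortion is described by the Mar\v cenko--Pastur equation \cite{MP}. Independence of the coordinates can be replaced by concentration of quadratic forms \cite{BZ,Yaskov}. The equation has also been adapted to observations with a random radius \cite{ElKaroui,Xie} and to observations with unequal covariance matrices \cite{WCDS,BGC,Louart}.

Less is known for Spearman's rank correlation matrix, because ranking does not commute with linear maps. Bai and Zhou \cite{BZ} obtained the Mar\v cenko--Pastur law for independent coordinates. Wu and Wang \cite{WW} showed that ranks can always be replaced by population scores, and deduced the limiting spectral distribution (LSD) for Gaussian copulas whose correlation matrix has bounded norm. Bouchaud, Bousseyroux, Espana and Smerlak \cite{BBES} recently found the LSD for scale mixtures $x_t=\sigma_t\bxi_t$ with i.i.d.\ symmetric directions. They extended it to coordinates that are conditionally i.i.d.\ given a latent variable, which includes equicorrelated Gaussian directions. These results do not cover, for instance, Student data with a tridiagonal scale matrix.

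We study the model $x_t=\sigma_tA\bxi_t$ with an arbitrary matrix $A$. In financial terms, $\sigma_t$ is the market volatility, $\bxi_t$ collects independent shocks, and $A$ holds the exposures of the assets to these shocks. Market modes, sectors of all sizes and local correlations may be present together, so it is important to assume nothing about the spectrum of $A$.

There are two main statements. Theorem \ref{thm:main} gives a deterministic equivalent of the spectrum for every $A$ and every law of $\sigma_t$, when the shocks lie in the domain of attraction of the normal law. It also covers all elliptical distributions with continuous marginals, and arbitrary shocks when $A$ is sparse. The last case contains the main theorem of \cite{BBES}. Theorem \ref{thm:converse} shows that the tail condition cannot be weakened for any pair $(\sigma,\xi)$ admitted in \cite{BBES}. Thus the compactness of the Spearman LSD, which holds for all tails when $A=I$, survives linear mixing exactly in the normal domain of attraction.

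The central step is a structure result, Proposition \ref{prop:regimes}. Quadratic forms in the rank scores need not concentrate, even given $\sigma_t$. We show that all of them are determined, up to an error $\eps$, by a single latent variable whose number of values does not grow with $N$. The proof combines an anti-concentration inequality of Esseen \cite{Esseen} with the eigenvalue pigeonhole argument used in spectral proofs of Szemer\'edi's regularity lemma \cite{Szegedy,Tao}. The passage from this structure to the spectrum is of a known type; see in particular \cite{Louart}.

Section \ref{sec:model} sets up the model and states the two theorems. Section \ref{sec:solvable} computes explicit limits. Section \ref{sec:latent} states the latent-variable criterion behind Theorem \ref{thm:main}. The theorems are proved in Section \ref{sec:proofs}, and the other proofs and the quoted tools are in the Appendix.

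\section{Linearly Mixed Scale-Mixture Model and Main Result}\label{sec:model}

\subsection{Linearly Mixed Scale-Mixture Model}

Limits are taken along any sequence of sample sizes $T\to\infty$, with $N=N(T)$ and $q_N=N/T\to q\in(0,\infty)$. The number of shocks $d=d(T)\geq1$ is arbitrary. We observe
\[
x_t=\sigma_tA\bxi_t,\qquad \bxi_t=(\xi_{t,1},\dots,\xi_{t,d})^\top,\qquad 1\le t\le T,
\]
under the following assumptions:
\begin{enumerate}
\item[(i)] the $\sigma_t$ are independent copies of a variable $\sigma>0$, whose law may depend on $T$;
\item[(ii)] the $\xi_{t,j}$ are independent copies of a nonconstant real variable $\xi$, whose law is fixed;
\item[(iii)] the scales are independent of the shocks;
\item[(iv)] $A=(a_{nj})\in\R^{N\times d}$ is deterministic, and each coordinate $x_{t,n}$ has a continuous distribution function $F_n$.
\end{enumerate}
Symmetry of $\xi$ is not assumed. In the \emph{elliptical model}, (ii) is replaced by the assumption that the $\bxi_t$ are independent and uniform on the unit sphere of $\R^d$. Up to a shift, every elliptical distribution with continuous marginals has this form. We drop the index $t$ for a generic observation.

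Recall \cite[Ch.\ XVII.5]{Feller} that $\xi$ lies in the domain of attraction of the normal law if and only if
\begin{equation}\label{eq:DAN}
\lim_{r\to\infty}\frac{r^2\,\P(|\xi|>r)}{\E[\xi^2\mathbf 1_{\{|\xi|\le r\}}]}=0 .
\end{equation}
This holds whenever $\E\xi^2<\infty$, and also for the Student law with two degrees of freedom.

\subsection{Spearman Correlation Matrix}

Let $\mathrm{rk}_{t,n}$ be the rank of $x_{t,n}$ in the sample $x_{1,n},\dots,x_{T,n}$. The Spearman matrix has entries
\[
(R_N)_{nm}=\frac{12}{T(T^2-1)}\sum_{t=1}^T\Bigl(\mathrm{rk}_{t,n}-\frac{T+1}2\Bigr)\Bigl(\mathrm{rk}_{t,m}-\frac{T+1}2\Bigr).
\]
Put $g_n=\sqrt3(2F_n-1)$. The \emph{score vector} $y=(g_n(x_n))_{n\le N}$ has coordinates uniform on $[-\sqrt3,\sqrt3]$, and $\Sigma=\E[yy^\top]$ is the population Spearman matrix.

A \emph{latent variable} is any random element $L$ defined jointly with $x$. Its \emph{effective rank matrix} is
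\[
W_L=\E[yy^\top\mid L].
\]
It is positive semidefinite, with $\Tr W_L\le 3N$ and $\E W_L=\Sigma$. It takes the place of the scalar effective rank variance of \cite{BBES}.

\subsection{Main Theorem}

We write $F^B$ for the empirical spectral distribution of a symmetric matrix $B$, $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm and $\Lev$ for the L\'evy distance. The approximating laws are defined by the usual equation for heterogeneous covariances \cite{WCDS,BGC,Louart}.

\begin{propo}\label{prop:law}
Let $W$ be a random positive semidefinite $N\times N$ matrix with $\Tr W\le3N$. For each $\lambda>0$, the equation
\begin{equation}\label{eq:MP}
M^{-1}=\lambda I+\E\,\frac{W}{1+T^{-1}\Tr(WM)}
\end{equation}
has a unique positive definite solution $M(\lambda)$. There is a unique probability measure $\nu_W$ on $[0,\infty)$ such that
\[
\int\frac{d\nu_W(x)}{\lambda+x}=\frac1N\Tr M(\lambda),\qquad\lambda>0 .
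\]
Its mean is $N^{-1}\Tr\E W$, and its support lies in $[0,(\sqrt{\|\E W\|}+\sqrt{3q_N})^2]$.
\end{propo}

\begin{proof}
See Appendix \ref{app:law}.
\end{proof}

We abbreviate $\nu_{W_L}$ to $\nu_L$.

\begin{Th}\label{thm:main}
Suppose that one of the following holds.
\begin{enumerate}
\item[(A)] Assumptions {\rm(i)--(iv)} hold and $\xi$ satisfies \eqref{eq:DAN}.
\item[(B)] Assumptions {\rm(i)--(iv)} hold and, for each $\eps>0$, the number of columns of $A$ with more than $\eps N$ nonzero entries stays bounded.
\item[(C)] The observations follow the elliptical model.
\end{enumerate}
Let $K_N\to\infty$, however slowly. Then there are latent variables $L$ with at most $K_N$ values such that
\begin{equation}\label{eq:main}
\Lev\bigl(F^{R_N},\nu_L\bigr)\longrightarrow0\qquad\text{almost surely.}
\end{equation}
Moreover, \eqref{eq:main} holds for the following explicit choices.
\begin{enumerate}
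\item[(a)] $L=x$, in all three cases.
\item[(b)] $L=\sigma$, in case {\rm(B)}, if the largest number of nonzero entries in a column of $A$ is $o(N)$.
\item[(c)] $L=(\sigma,\Pi u)$, in case {\rm(A)}, if $\xi$ has a continuous law and finite variance. Here $u$ is $A\bxi$ with each coordinate standardized, $\Omega=\E[uu^\top]$, and $\Pi$ projects onto $k\geq0$ leading eigenvectors of $\Omega$, where $k$ is such that $\|(I-\Pi)\Omega\|=o(N)$.
\end{enumerate}
\end{Th}

\begin{rmk}
Since $\Tr\Omega=N$, every sequence $k\to\infty$ is allowed in (c). If $\|\Omega\|=o(N)$, one can take $k=0$, that is, $L=\sigma$. The theorem gives a deterministic equivalent because an arbitrary sequence of matrices $A$ need not produce a limit. An LSD exists if and only if $\nu_L$ converges.
\end{rmk}

The next result is stated under the hypotheses that \cite{BBES} places on $\sigma$ and $\xi$.

\begin{Th}\label{thm:converse}
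Fix $q$ and the laws of $\sigma$ and $\xi$, with $\xi$ symmetric and $\sigma\xi$ continuously distributed. Suppose that \eqref{eq:DAN} fails. Then there are sizes with $N/T\to q$ and matrices $A$ satisfying {\rm(iv)} such that $AA^\top$ is a multiple of $I$, $\Sigma=I$, and almost surely
\[
\liminf F^{R_N}\bigl((b,\infty)\bigr)>0\qquad\text{for every }b>0 .
\]
If $\xi$ is continuously distributed, $A$ can be taken square.
\end{Th}

\begin{cor}\label{cor:iff}
Fix $q$ and the laws of $\sigma$ and $\xi$, with $\xi$ symmetric and $\sigma\xi$ continuously distributed. Consider all sequences of sizes and of matrices $A$ satisfying {\rm(iv)}. The following are equivalent.
\begin{enumerate}
\item[(1)] $\xi$ lies in the domain of attraction of the normal law.
\item[(2)] For every such sequence, \eqref{eq:main} holds for some latent variables $L$.
\item[(3)] For every such sequence with $\sup\|\Sigma\|<\infty$, there is $b<\infty$ such that $F^{R_N}((b,\infty))\to0$ almost surely.
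\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{thm:main} gives $(1)\Rightarrow(2)$. The support bound in Proposition \ref{prop:law} gives $(2)\Rightarrow(3)$. Theorem \ref{thm:converse} gives $(3)\Rightarrow(1)$.
\end{proof}

\begin{rmk}
When \eqref{eq:DAN} fails and $A$ is dense, we identify the limit only in the example of Proposition \ref{prop:poisson}. New spectral laws caused by heavy tails inside a bounded nonlinearity were found by Guionnet and Piccolo \cite{GP}, for an entrywise function of a product of two independent random matrices.
\end{rmk}

\section{Solvable Models}\label{sec:solvable}

In this section the law of $\sigma$ is fixed.

\subsection{Independent directions}

Let $A=I$ and let $\xi$ be symmetric. All the $g_n$ equal one odd function $g$, and choice (b) gives $W_\sigma=s(\sigma)I$ with $s(a)=\E[g(a\xi)^2]$. Then $M=vI$, where
\[
1=\lambda v+\E\frac{s(\sigma)v}{1+q_Ns(\sigma)v}.
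\]
The right-hand side is strictly increasing in $v$ and continuous in $q_N$, so $v$ converges. With $z=-\lambda$ and $m=-v$, the limiting equation reads
\[
z=\frac1m+\E\frac{s(\sigma)}{1-qs(\sigma)m}.
\]
This is the law in the main theorem of \cite{BBES}.

\subsection{Correlated Gaussian directions and Student data}

Let $\xi$ be standard Gaussian and let $\Omega=AA^\top$ have unit diagonal. This includes Student data with scale matrix $\Omega$. For a number $a>0$ and independent copies $\sigma_1,\sigma_2$ of $\sigma$, put
\[
t_a=\frac{a^2}{\sqrt{(a^2+\sigma_1^2)(a^2+\sigma_2^2)}},\qquad
s_0(a)=\frac6\pi\E[\arcsin t_a-t_a],\qquad s_1(a)=\frac6\pi\E[t_a].
\]

\begin{propo}\label{prop:gauss}
If $\|\Omega\|=o(N)$, then \eqref{eq:main} holds with $L=\sigma$, and on $\{\sigma=a\}$
\[
(W_\sigma)_{nm}=\frac6\pi\,\E\arcsin(t_a\Omega_{nm}).
\]
If $\sum_{n\ne m}\Omega_{nm}^6=o(N)$ and $F^\Omega$ converges weakly to $\mu$, then $F^{R_N}$ converges weakly almost surely to the law $\nu$ given by $\int(\lambda+x)^{-1}d\nu=v_0$. Here $(v_0,v_1)$ is the unique solution in $[0,\infty)^2$ of
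\begin{equation}\label{eq:system}
v_i=\int\frac{x^i\,d\mu(x)}{\lambda+\alpha_0+\alpha_1x},\qquad
\alpha_i=\E\frac{s_i(\sigma)}{1+q\,s_0(\sigma)v_0+q\,s_1(\sigma)v_1},\qquad i=0,1.
\end{equation}
\end{propo}

\begin{rmk}
For constant $\sigma$ we get $W_\sigma=\frac6\pi\arcsin(\Omega/2)$ entrywise, the matrix of \cite[Theorem 3]{WW}. In general $W_\sigma$ is not a scalar multiple of a fixed matrix. After ranking, the scale affects the shape of the correlations as well as their size.
\end{rmk}

\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\subsection{Very heavy tails with Hadamard mixing}

A Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal rows. One exists whenever $N$ is a power of two.

\begin{propo}\label{prop:poisson}
Let $A$ be a Hadamard matrix. Let $\xi$ be symmetric and continuously distributed, with $\P(|\xi|>r)$ slowly varying at infinity. Then $F^{R_N}$ converges weakly almost surely to the law of $3q\sum_{i=1}^{\mathcal N}U_i^2$, where $\mathcal N$ is Poisson with mean $1/q$, the $U_i$ are uniform on $(0,1)$, and all these variables are independent.
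\end{propo}

\begin{rmk}
The classical cumulants of this law are $3^kq^{k-1}/(2k+1)$. The same numbers are the free cumulants of the binary-spin law of \cite{BBES}.
\end{rmk}

\begin{proof}
See Appendix \ref{app:poisson}.
\end{proof}

\section{Latent-Variable Criterion}\label{sec:latent}

\subsection{Criterion and deterministic equivalent}

In this section $x_1,\dots,x_T$ are any i.i.d.\ vectors with continuous marginals, and $y$, $W_L$, $\nu_L$ are defined as before. The part of the quadratic forms that $L$ leaves unexplained is measured by
\[
\D(y\mid L)=\sup_{B=B^\top,\ \|B\|\le1}\frac1N\Bigl(\E\Var\bigl(y^\top By\mid L\bigr)\Bigr)^{1/2}.
\]
This quantity can only decrease when $L$ is refined, and $\D(y\mid x)=0$.

\begin{Th}\label{thm:latent}
Suppose that there are latent variables $L^\circ$ with $o(N)$ values such that $\D(y\mid L^\circ)\to0$. Then \eqref{eq:main} holds for all latent variables $L$ such that $\D(y\mid L)\to0$.
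\end{Th}

\begin{rmk}
We use this theorem as a tool. The closest result we know is \cite[Theorem 1.4]{Louart}, which gives resolvent bounds for several classes with unbounded second-moment matrices. We include a short proof of the form needed here.
\end{rmk}

\subsection{Models covered by the criterion}

The models of Theorem \ref{thm:main} satisfy the criterion by Proposition \ref{prop:regimes} below. So does the conditionally i.i.d.\ model of \cite[Section 4]{BBES}. There the scores are bounded and conditionally independent, so $\D(y\mid L)=O(N^{-1/2})$. Also $W_L=\psi(L)I+\phi(L)^2\mathbf 1\mathbf 1^\top$, where $\phi$ and $\psi$ are the conditional mean and variance of a score. Rounding $\psi(L)$ and $\phi(L)^2$ to multiples of $N^{-1/4}$ gives a suitable $L^\circ$.

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:converse} and \ref{thm:latent}}\label{sec:proofs}

Throughout, $S_N=T^{-1}\sum_ty_ty_t^\top$ is the score matrix. By Lemma \ref{lem:ranks}, it may replace $R_N$ in every statement. We also write
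\[
V(a)=\E\min(a^2\xi^2,1),\qquad Q(X;t)=\sup_s\P(s\le X\le s+t).
\]
Condition \eqref{eq:DAN} is equivalent to $\P(|\xi|>r)=o(V(1/r))$.

\subsection{Proof of Theorem \ref{thm:main}}

We prove the following two propositions.

\begin{propo}\label{prop:regimes}
In each of the cases {\rm(A)}, {\rm(B)}, {\rm(C)}, for every $\eps>0$ there is an integer $K$, independent of $T$, such that some latent variable $L$ with at most $K$ values satisfies $\D(y\mid L)\le\eps$.
\end{propo}

\begin{propo}\label{prop:explicit}
For the choices {\rm(b)} and {\rm(c)} of Theorem \ref{thm:main}, $\D(y\mid L)\to0$.
\end{propo}

They imply the theorem. Indeed, let $L^\circ$ minimize $\D(y\mid\cdot)$, up to $1/N$, among latent variables with at most $\min(K_N,\sqrt N)$ values. Then $\D(y\mid L^\circ)\to0$ by Proposition \ref{prop:regimes}. Theorem \ref{thm:latent} now applies to $L=L^\circ$, to $L=x$ and, by Proposition \ref{prop:explicit}, to the choices (b) and (c).

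In this subsection $C$ and the constants in $O(\cdot)$ are absolute. The \emph{cost} of replacing $y$ by another random vector $\tilde y$ is $(\E|y-\tilde y|^2/N)^{1/2}$. If both have coordinates in $[-\sqrt3,\sqrt3]$ and $\|B\|\le1$, then $|y^\top By-\tilde y^\top B\tilde y|\le2\sqrt{3N}|y-\tilde y|$. Hence the replacement changes $\D(\cdot\mid L)$ by at most $2\sqrt3$ times its cost. The first lemma lists the replacements we shall make.

\begin{lem}\label{lem:monotone}
Let $X$ be a real random variable and let $\varphi:\R\to[-\sqrt3,\sqrt3]$ be monotone.
\begin{enumerate}
\item[(1)] (Rounding.) For each integer $J\ge2$ there is a function $X'$ of $X$, with at most $J$ values and not depending on $\varphi$, such that $\E|\varphi(X)-\varphi(X')|^2\le12/J$. If $X>0$, then $X'>0$.
\item[(2)] For any random variable $X'$ and $t>0$,
\[
\E|\varphi(X)-\varphi(X')|^2\le12\,Q(X;t)+12\,\P(|X-X'|>t/2).
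\]
\item[(3)] (Smoothing at scale $t$.) Fix a smooth probability density $\beta$ supported in $[-\frac12,\frac12]$, and let $f(s)=\int\varphi(s+tv)\beta(v)\,dv$. Then $f$ is monotone, $|f|\le\sqrt3$, $|f'|\le C/t$, $|f''|\le C/t^2$, and $\E|f(X)-\varphi(X)|^2\le12\,Q(X;t)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $b_i$ be the $i/J$-quantile of $X$ for $0<i<J$, and put $b_0=-\infty$, $b_J=\infty$. Let $X'$ be the smallest of $b_1,\dots,b_{J-1}$ that is at least $X$, or $b_{J-1}$ if there is none. Represent $X$ as its quantile function evaluated at a uniform variable. When that variable lies in $(\frac{i-1}J,\frac iJ]$, both $X$ and $X'$ lie in $[b_{i-1},b_i]$. The oscillations of $\varphi$ on these $J$ intervals sum to at most $2\sqrt3$, so their squares sum to at most $12$.

(2) If $|X-X'|\le t/2$, then $|\varphi(X)-\varphi(X')|$ is at most the mass that $|d\varphi|$ gives to $[X-t/2,X+t/2]$. By Fubini's theorem, this mass has expectation at most $2\sqrt3\,Q(X;t)$. In all cases $|\varphi(X)-\varphi(X')|\le2\sqrt3$.

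(3) Differentiate $\beta$ to bound the derivatives. The last claim follows from (2) and Jensen's inequality.
\end{proof}

The second lemma bounds the variance of a quadratic form in smooth functions of a sum of independent vectors. The summands may have arbitrarily large entries.

\begin{lem}\label{lem:variance}
Let $(\zeta_j,w_j)_j$ be finitely many independent pairs of random vectors in $\R^N$, and let $r=\sum_j(\zeta_j+w_j)$. Let $Y=(f_n(r_n))_n$, where $|f_n|,|f_n'|,|f_n''|\le c$. Consider the matrices $\zeta=(\zeta_{nj})$ and $\rho=(\rho_{nj})$, where $\rho_{nj}=\zeta_{nj}^2+\mathbf 1_{\{w_{nj}\ne0\}}$. For symmetric $B$ with $\|B\|\le1$,
\[
\Var\Bigl(\frac{Y^\top BY}N\Bigr)\le Cc^4\,\E\biggl[\frac{\|\zeta\|^2+\|\rho\|^2}N+\sum_j\Bigl(\frac1N\sum_n\rho_{nj}\Bigr)^2\biggr].
\]
\end{lem}

\begin{proof}
Define $Y^{(j)}$ like $Y$ with the $j$-th summand omitted, and let $\Delta$ be the matrix with columns $\Delta_j=Y-Y^{(j)}$. Removing first $\zeta_{nj}$ and then $w_{nj}$ from the argument of $f_n$ gives
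\[
|\Delta_{nj}-f_n'(r_n)\zeta_{nj}|\le2c\rho_{nj},\qquad\Delta_{nj}^2\le8c^2\rho_{nj}.
\]
In particular $\|\Delta\|\le c\|\zeta\|+2c\|\rho\|$. We have
$Y^\top BY-Y^{(j)\top}BY^{(j)}=2\langle BY,\Delta_j\rangle-\Delta_j^\top B\Delta_j$ and $|BY|^2\le c^2N$. Lemma \ref{lem:ES} therefore gives
\[
\Var(Y^\top BY)\le8c^2N\,\E\|\Delta\|^2+2\sum_j\E|\Delta_j|^4,
\]
and the claim follows.
\end{proof}

The third lemma rounds the strong factors of a vector to so few values that the variance bound can be summed over all of them. The choice of the threshold follows \cite{Szegedy,Tao}.

\begin{lem}\label{lem:factors}
For $\eps\in(0,1)$ and $\kappa\ge1$ there is $\tau_*=\tau_*(\eps,\kappa)>0$ with the following property. Let $Z\in\R^N$ be a random vector with $\E[ZZ^\top]\preceq\Gamma$ and $\Tr\Gamma\le\kappa N$. Then there is $\tau\in[\tau_*,1]$ such that, if $P$ is the spectral projection of $\Gamma$ on $(\tau N,\infty)$, some function $\hat p$ of $PZ$ with at most $\eps^2/\tau$ values satisfies
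\[
\E\min\bigl(|PZ-\hat p|^2/N,\,1\bigr)\le5\eps^2 .
\]
\end{lem}

\begin{proof}
Put $\tau_0=1$ and $\tau_{i+1}=\eps^2(1+2\sqrt\kappa/\eps^2)^{-\kappa/\tau_i}$. This sequence decreases. Let $m=\lceil\kappa/\eps^2\rceil$ and $\tau_*=\tau_m$. For some $i<m$, the eigenvalues of $\Gamma$ in $(\tau_{i+1}N,\tau_iN]$ sum to at most $\eps^2N$. Take $\tau=\tau_{i+1}$, and let $P'$ be the spectral projection on $(\tau_iN,\infty)$. Then
\[
\E|PZ-P'Z|^2\le\eps^2N,\qquad\P\bigl(|P'Z|>\sqrt{\kappa N}/\eps\bigr)\le\eps^2 .
\]
The range of $P'$ has dimension at most $\kappa/\tau_i$. Its ball of radius $\sqrt{\kappa N}/\eps$ therefore has an $\eps\sqrt N$-net with at most $(1+2\sqrt\kappa/\eps^2)^{\kappa/\tau_i}=\eps^2/\tau$ points. Let $\hat p$ be a net point nearest to $P'Z=P'PZ$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regimes} in cases {\rm(A)} and {\rm(B)}]
It suffices to obtain $\D(y\mid L)=O(\eps)$ for $\eps\in(0,1)$. Set
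\[
\kappa=\eps^{-4},\qquad\tau_*=\tau_*(\eps,\kappa),\qquad\delta=(\tau_*/\kappa)^4 .
\]
Write $u=A\bxi$, and let $a_j$ be the $j$-th column of $A$.

\smallskip
\emph{Step 1: smoothing the scores.} Given $\bxi$, each $y_n=g_n(\sigma u_n)$ is monotone in $\sigma$. We round $\sigma$ to a variable $\sigma'$ with at most $\lceil\eps^{-2}\rceil$ values, at cost $O(\eps)$. The coordinates now have the form $\varphi_{n,\sigma'}(u_n)$, with each $\varphi_{n,a}$ continuous, nondecreasing and bounded by $\sqrt3$. We use nothing else about these functions. We may therefore shift $\xi$ and multiply the rows of $A$ by positive numbers, changing the functions accordingly. Neither operation affects (A) or (B).

Shift $\xi$ so that $0$ is a median. If $\tilde\xi$ is an independent copy, then $|\xi-\tilde\xi|\ge|\xi|$ with conditional probability at least $1/2$ given $\xi$. So Lemma \ref{lem:esseen} gives
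\[
Q(u_n;1)\le C\Bigl(\sum_jV(a_{nj})\Bigr)^{-1/2}.
\]
For each row, $t\mapsto\sum_jV(ta_{nj})$ is continuous and vanishes at $0$. If it takes the value $\kappa$ at some $t>0$, multiply the row by that $t$. Then $Q(u_n;1)\le C\eps^2$. If it stays below $\kappa$, multiply the row by a number so large that smoothing at scale $1$ changes each $\varphi_{n,a}$ by at most $\eps$. This is possible by uniform continuity. In both cases, smoothing at scale $1$ has cost $O(\eps)$. It yields coordinates $f_{n,\sigma'}(u_n)$, where the $f_{n,a}$ are monotone and bounded by $C$ together with their first two derivatives.

Put $e_{nj}=\min(a_{nj}^2\xi_j^2,1)$ and $\eta_j=N^{-1}\sum_ne_{nj}$. Our normalization gives
\begin{equation}\label{eq:budget}
\sum_j\E e_{nj}\le\kappa\quad\text{for all }n,\qquad\sum_j\E\eta_j\le\kappa .
\end{equation}

\smallskip
\emph{Step 2: setting aside the influential shocks.} We claim that there is a set $J_0$ of columns, of size bounded independently of $T$, such that
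\begin{equation}\label{eq:small}
\sum_{j\notin J_0}\E\eta_j^2\le\delta .
\end{equation}
In case (B), take the columns with more than $\delta N/\kappa$ nonzero entries. For the other columns $\eta_j\le\delta/\kappa$, and \eqref{eq:small} follows from \eqref{eq:budget}.

In case (A), fix $t\in(0,1)$. Since $V(a/t)\le t^{-2}V(a)$, condition \eqref{eq:DAN} gives
\[
\E\min(a^4\xi^4,1)\le t^2V(a)+\P(|a\xi|>t)=\bigl(t^2+o(1)\bigr)V(a)\qquad(a\to0).
\]
Hence there is $a_0>0$ such that $\E\min(a^4\xi^4,1)\le\frac\delta{4\kappa}V(a)$ for $|a|\le a_0$. Split $\eta_j=\eta_j'+\eta_j''$ according to whether $|a_{nj}|\le a_0$ or $|a_{nj}|>a_0$. By the Cauchy--Schwarz inequality, $\E\eta_j'^2\le\frac\delta{4\kappa}\E\eta_j$. Also
$\eta_j''\le N^{-1}\#\{n:|a_{nj}|>a_0\}\le\E\eta_j/V(a_0)$. Thus
\[
\E\eta_j^2\le\Bigl(\frac\delta{2\kappa}+\frac{2\,\E\eta_j}{V(a_0)}\Bigr)\E\eta_j .
\]
The set $J_0=\{j:\E\eta_j>\delta V(a_0)/(4\kappa)\}$ satisfies \eqref{eq:small}, and it has at most $4\kappa^2/(\delta V(a_0))$ elements.

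Each coordinate is monotone in each $\xi_j$. Rounding the $\xi_j$, $j\in J_0$, one at a time and finely enough, we replace them by variables $\xi_j'$ with a bounded number of values, at total cost $O(\eps)$. Put $L_0=(\sigma',(\xi_j')_{j\in J_0})$. From now on, an unspecified index $j$ ranges over the complement of $J_0$.

\smallskip
\emph{Step 3: rounding the strong factors.} Let $z_{nj}=a_{nj}\xi_j\mathbf 1_{\{|a_{nj}\xi_j|\le1\}}$ and $w_j=a_j\xi_j-z_j$. Put
\[
Z=\sum_j(z_j-\E z_j),\qquad\Gamma=\sum_j\E[z_jz_j^\top].
\]
Then $\E[ZZ^\top]\preceq\Gamma$, $\Gamma_{nn}\le\kappa$ and $|z_j|^2\le N\eta_j$. Take $\tau$, $P$ and $\hat p$ from Lemma \ref{lem:factors}, and set $\zeta_j=(I-P)z_j$. The vector of arguments of the functions $f_{n,\sigma'}$ is $u_0+PZ+r$, where
\[
u_0=\sum_{j\in J_0}a_j\xi_j'+P\sum_j\E z_j,\qquad r=\sum_j(\zeta_j+w_j).
\]
The functions are bounded and Lipschitz, so replacing $PZ$ by $\hat p$ has cost $O(\eps)$. For $p\in\R^N$ write $Y^p=(f_{n,\sigma'}((u_0+p+r)_n))_n$. Altogether we have replaced $y$ by $Y^{\hat p}$ at cost $O(\eps)$.

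\smallskip
\emph{Step 4: concentration for fixed $p$.} We bound the three terms in Lemma \ref{lem:variance}. The matrix $\zeta\zeta^\top=\sum_j\zeta_j\zeta_j^\top$ has mean $(I-P)\Gamma$, whose norm is at most $\tau N$. By independence, the mean squared Frobenius norm of its fluctuation is at most $\sum_j\E|z_j|^4\le\delta N^2$. Hence
\[
\E\|\zeta\|^2\le(\tau+\sqrt\delta)N .
\]
Since $\tau NP\preceq\Gamma$, we have $(Pz_j)_n^2\le P_{nn}|z_j|^2\le\kappa\eta_j/\tau$. Therefore
\[
\rho_{nj}\le2e_{nj}+2\kappa\eta_j/\tau .
\]
With $e=(e_{nj})$, this gives
\[
\E\|\rho\|^2\le8\,\E\|e\|^2+\frac{8\kappa^2\delta}{\tau^2}N,\qquad
\E\sum_j\Bigl(\frac1N\sum_n\rho_{nj}\Bigr)^2\le\frac{16\kappa^2\delta}{\tau^2}.
\]
The entries of $e^\top e$ lie between $0$ and $N\max_j\eta_j$, so
\[
\|e\|^4\le\sum_{j,j'}(e^\top e)_{jj'}^2\le N\max_j\eta_j\,\sum_n\Bigl(\sum_je_{nj}\Bigr)^2 .
\]
Here $\E\max_j\eta_j\le\sqrt\delta$ by \eqref{eq:small}, and $\E(\sum_je_{nj})^2\le\kappa^2+\kappa$ by \eqref{eq:budget} and independence. The Cauchy--Schwarz inequality gives $\E\|e\|^2\le2\kappa\delta^{1/4}N$.

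The variable $L_0$ determines $\sigma'$ and $u_0$, and is independent of the pairs $(\zeta_j,w_j)$. Fix a symmetric $B$ with $\|B\|\le1$, and put $\Lambda_p=N^{-1}(Y^p)^\top BY^p$. For every deterministic $p$, Lemma \ref{lem:variance} and the choice of $\delta$ yield
\[
\Var(\Lambda_p\mid L_0)\le C\bigl(\tau+\sqrt\delta+\kappa\delta^{1/4}+\kappa^2\delta/\tau^2\bigr)\le4C\tau .
\]

\smallskip
\emph{Step 5: conclusion.} Put $\bar\Lambda_p=\E[\Lambda_p\mid L_0]$. The variable $\hat p$ need not be independent of $r$, but we can sum over its possible values:
\begin{equation}\label{eq:union}
\E\bigl(\Lambda_{\hat p}-\bar\Lambda_{\hat p}\bigr)^2\le\sum_p\E\bigl(\Lambda_p-\bar\Lambda_p\bigr)^2\le\frac{\eps^2}\tau\cdot4C\tau=O(\eps^2).
\end{equation}
Now $\bar\Lambda_{\hat p}$ is a function of $L=(L_0,\hat p)$, and $L$ does not depend on $B$. Hence $\D(Y^{\hat p}\mid L)=O(\eps)$, and so $\D(y\mid L)=O(\eps)$. The number of values of $L$ is bounded independently of $T$.
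\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regimes} in case {\rm(C)}]
Normalize the rows of $A$ to have length one, and write $\bxi=\omega/|\omega|$ with $\omega$ standard Gaussian in $\R^d$. Each $(A\omega)_n$ is standard Gaussian, and $\sqrt d\,(A\bxi)_n-(A\omega)_n\to0$ in probability as $d\to\infty$, uniformly in $A$ and $n$. Apply Lemma \ref{lem:monotone}(2) conditionally on $\sigma$. It shows that for $d\ge d_0(\eps)$ we can replace $y_n$ by $g_n(\sigma(A\omega)_n/\sqrt d)$ at cost $\eps$. The preceding proof applies to this vector, since it only used that the $g_n$ are continuous, nondecreasing and bounded by $\sqrt3$.

If $2\le d<d_0$, round $\sigma$, and replace $\bxi$ by a nearest point of a fine finite net of the sphere. The law of $(A\bxi)_n$ is continuous and depends only on $d$. By Lemma \ref{lem:monotone}(2), the cost is $O(\eps)$ for a net depending only on $\eps$ and $d$. If $d=1$, only $\sigma$ needs rounding. In both cases the new vector has a bounded number of values, and we take it as $L$.
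\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
(b) Suppose that every column has at most $\ell=o(N)$ nonzero entries. For large $T$, the set $J_0$ in Step 2 is empty. For a unit vector $v$ we have $\langle v,z_j\rangle^2\le\ell\sum_nv_n^2z_{nj}^2$, so $\|\Gamma\|\le\kappa\ell<\tau_*N$ for large $T$. Then $P=0$, and the latent variable of Step 5 is a function of $\sigma$. Thus $\limsup\D(y\mid\sigma)=O(\eps)$ for every $\eps$.

(c) As in Step 1, we may assume that $\xi$ has mean $0$ and variance $1$ and that the rows of $A$ have length one. Then $u=A\bxi$ and $\Omega=AA^\top$. Let $0<t<1$. If some $|a_{nj}|\ge\sqrt t$, then $Q(u_n;t)\le Q(\xi;\sqrt t)$. Otherwise Lemma \ref{lem:esseen} gives
\[
Q(u_n;t)\le C\sqrt t\,\bigl(\E\min((\xi-\tilde\xi)^2,1)\bigr)^{-1/2}.
\]
Since $\xi$ is continuously distributed, we can fix $t$, depending only on $\eps$ and the law of $\xi$, so that $Q(u_n;t)\le\eps^2$ for all $n$. Smoothing at scale $t$ costs $O(\eps)$. It gives coordinates $f_{n,\sigma}(u_n)$, where the functions and their first two derivatives are bounded by some $c=c(t)\ge1$.

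Choose $b\ge1$ with $c^2\E[\xi^2\mathbf 1_{\{|\xi|>b\}}]\le\eps^2$, and let $\xi_j^b$ be $\xi_j\mathbf 1_{\{|\xi_j|\le b\}}$ minus its mean. Apply Lemma \ref{lem:factors} to $Z=u$, $\Gamma=\Omega$ and $\kappa=1$, with $\eps'=\eps/(cb)^2$ in place of $\eps$. Let $A'=(I-P)A$. Then $A'A'^\top=(I-P)\Omega\preceq\Omega$, so the rows of $A'$ have length at most one, and $\|A'\|^2\le\tau N$. Replacing $u=Pu+A'\bxi$ by $\hat p+A'\bxi^b$ therefore costs $O(\eps)$.

Condition on $\sigma$, and use Lemma \ref{lem:variance} with $\zeta_{nj}=a_{nj}'\xi_j^b$ and $w_j=0$. We have $\|\zeta\|^2\le4b^2\tau N$. The row sums of $\rho$ are at most $4b^2$ and its column sums are at most $4b^2\tau N$. So $\|\rho\|^2\le16b^4\tau N$ by Schur's test, and the last term in the lemma is at most $16b^4\tau$. For each fixed value of $\hat p$ the variance is thus at most $Cc^4b^4\tau$. Summing over at most $\eps'^2/\tau$ values as in \eqref{eq:union} gives $\D(y\mid\sigma,\hat p)=O(\eps)$. For large $T$ we have $\|(I-\Pi)\Omega\|\le\tau_*(\eps',1)N$, so $P=P\Pi$ and $\hat p$ is a function of $\Pi u$.
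\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}

We choose $N$ so that each shock is exceptionally large on a Poisson number of dates. These dates then create a large diagonal entry of $S_N$ in a suitable basis.

\smallskip
\emph{The model.} Since \eqref{eq:DAN} fails, there are $c>0$ and a sequence $r\to\infty$ with $\P(|\xi|>r)\ge cV(1/r)$. For each large $r$ in this sequence, let $N$ be the power of two such that
\[
\tfrac1{64}<NV(1/r)\le\tfrac1{32},
\]
and let $T=\lfloor N/q\rfloor$. Pass to a subsequence along which $T$ increases strictly. Let $H$ be an $N\times N$ Hadamard matrix with columns $h_j$. Take $A=[H,\gamma I]$ with $\gamma\in[0,1]$, and write $u=A\bxi$. All the $u_n$ have the same symmetric law.

If $\xi$ is continuously distributed, take $\gamma=0$ and discard the zero columns. Otherwise, the continuity of the law of $\sigma\xi$ implies that $\sigma$ has no atom and that $\P(\xi=0)=0$. For all but countably many $\gamma$ we then have $\P(u_n=0)=0$, and we choose such a $\gamma$. In both cases (iv) holds, and all the $g_n$ equal one odd function $g$.

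Two distinct rows $n,m$ of $H$ agree in exactly half of their positions. Hence $u_n=U+U'+\gamma\xi_{N+n}$ and $u_m=U-U'+\gamma\xi_{N+m}$, with $U,U'$ independent and identically distributed. Exchanging $U$ with $U'$ and changing the sign of $\xi_{N+m}$ shows that $(u_n,u_m)$ and $(u_n,-u_m)$ have the same law. Thus $\Sigma=I$, and consequently
\begin{equation}\label{eq:second}
\frac1N\E\Tr S_N^2\le\frac1N\Bigl(\Tr\Sigma^2+\frac{\E|y|^4}T\Bigr)\le1+9q_N .
\end{equation}

\smallskip
\emph{The effect of one large shock.} Let $u'$ be a linear combination of at most $N+1$ shocks, with coefficients in $[-1,1]$. Truncation at $r$ and Chebyshev's inequality give
\begin{equation}\label{eq:typical}
\P(|u'|>r/2)\le4(N+1)V(1/r)\le\tfrac14 .
\end{equation}
Fix $n,j\le N$. We have $h_{nj}y_n=g(\sigma(\xi_j+u'))$, where $u'=h_{nj}u_n-\xi_j$ is symmetric and independent of $(\sigma,\xi_j)$. Let $(\tilde\sigma,\tilde u)$ be an independent copy of $(\sigma,u_n)$. On the event $\{\xi_j>r\}$,
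\[
\E[h_{nj}y_n\mid\xi_j]\ge\tfrac12\E\bigl[g(\sigma(u'+r))-g(\sigma(u'-r))\bigr]
=\sqrt3\,\P\bigl(|\tilde\sigma\tilde u-\sigma u'|\le\sigma r\bigr)\ge\frac{\sqrt3}4 .
\]
For the last step, note that the event $\{\tilde\sigma\le\sigma,\ |\tilde u|\le r/2,\ |u'|\le r/2\}$ has probability at least $9/32$ by \eqref{eq:typical}.

The variable $X_j=\langle y,h_j\rangle/N$ is at most $\sqrt3$, and its conditional mean given $\{\xi_j>r\}$ is at least $\sqrt3/4$. Hence $\P(X_j>1/5\mid\xi_j>r)\ge1/8$, and
\[
\P(X_j>1/5)\ge\frac{\P(|\xi|>r)}{16}\ge\frac{c_1}N,\qquad c_1=\frac c{1024}.
\]

\smallskip
\emph{Large eigenvalues.} The vectors $h_j/\sqrt N$ form an orthonormal basis. The diagonal entries of $S_N$ in this basis are $q_N\sum_tX_{t,j}^2$. Each of them stochastically dominates $q_N/25$ times a binomial variable with parameters $T$ and $c_1/N$, and this binomial variable converges in law to a Poisson variable of mean $c_1/q$. By Jensen's inequality, for every $b>0$,
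\[
\liminf\,\E\int(x-b)_+\,dF^{S_N}(x)\ge\liminf\frac1N\sum_{j=1}^N\E\Bigl(\frac{h_j^\top S_Nh_j}N-b\Bigr)_+>0 .
\]
Together with \eqref{eq:second} and the Cauchy--Schwarz inequality, this gives $\liminf\E F^{S_N}((b,\infty))>0$. Applying Lemma \ref{lem:concentration} for all integers $b$, and then Lemma \ref{lem:ranks}, completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:latent}}

Fix $\lambda>0$, and put
\[
\Psi_N=\frac1N\E\log\det\Bigl(I+\frac{S_N}\lambda\Bigr),\qquad
\Phi(W)=\int\log\Bigl(1+\frac x\lambda\Bigr)d\nu_W(x).
\]
In this subsection, constants depend only on $\lambda$ and on upper and lower bounds for $q_N$.

\begin{propo}\label{prop:logdet}
If $L$ has at most $K$ values, then $|\Psi_N-\Phi(W_L)|\le C\bigl(\D(y\mid L)+(K/N)^{1/3}\bigr)$.
\end{propo}

This implies the theorem. The proposition gives $\Psi_N-\Phi(W_{L^\circ})\to0$. By \eqref{eq:stability} in the Appendix, $|\Phi(W_L)-\Phi(yy^\top)|\le\D(y\mid L)/\lambda$ for every latent variable $L$. Hence $\Psi_N-\Phi(W_L)\to0$ whenever $\D(y\mid L)\to0$. Lemmas \ref{lem:concentration}, \ref{lem:log} and \ref{lem:ranks} now give \eqref{eq:main}.

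\begin{proof}[Proof of Proposition \ref{prop:logdet}]
Let $(y_t,L_t)$ be independent copies of $(y,L)$, and write $v_t=y_t/\sqrt T$ and $W=W_L$. Note that $|v_t|^2\le3q_N$.

\smallskip
\emph{A resolvent estimate.} Let $B_0\succeq\lambda I$ be deterministic, and let $G=(B_0+\sum_{t<k}v_tv_t^\top)^{-1}$ and $D=\E G$. We claim that
\begin{equation}\label{eq:onestep}
\E\bigl|v_k^\top Gv_k-T^{-1}\Tr(W_{L_k}D)\bigr|\le C\bigl(\D(y\mid L)+(K/k)^{1/3}\bigr).
\end{equation}
Conditioning on $G$, we may replace $v_k^\top Gv_k$ by $T^{-1}\Tr(W_{L_k}G)$, with error at most $q_N\D(y\mid L)/\lambda$. Let $\gamma>0$. Split the matrix attached to each value $l$ of $L$ as $W_l'+W_l''$, where $W_l'$ keeps the eigenvalues at most $\gamma N$. Then $W_l''$ has rank at most $3/\gamma$.

Let $G^{(t)}$ be defined like $G$ with $v_t$ omitted. The Sherman--Morrison formula gives
$G^{(t)}-G=(1+v_t^\top G^{(t)}v_t)\,Gv_tv_t^\top G$. So the numbers $T^{-1}\Tr W_l'(G^{(t)}-G)$ lie in $[0,C\gamma]$. Their sum over $t$ is at most $C$, because $G(\sum_{t<k}v_tv_t^\top)G\preceq G$. By Lemma \ref{lem:ES},
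\[
\Var\bigl(T^{-1}\Tr W_l'G\bigr)\le C\gamma .
\]
Next let $G_+=(G^{-1}+v_kv_k^\top)^{-1}$. Then $G\succeq G_+\succeq G_+(\sum_{t\le k}v_tv_t^\top)G_+$ and $G_+v_k=Gv_k/(1+v_k^\top Gv_k)$. By exchangeability,
\[
D\succeq k\,\E[G_+v_kv_k^\top G_+]\succeq\frac k{CT}\,\E[G\Sigma G]\succeq\frac k{CT}\,D\Sigma D .
\]
Thus $\|D^{1/2}\Sigma D^{1/2}\|\le CT/k$. Since $\P(L=l)W_l''\preceq\Sigma$, it follows that
\[
\frac1T\E\bigl|\Tr W_{L_k}''(G-D)\bigr|\le\frac2T\sum_l\P(L=l)\Tr(W_l''D)\le\frac{CK}{\gamma k}.
\]
The choice $\gamma=(K/k)^{2/3}$ proves \eqref{eq:onestep}.

\smallskip
\emph{Interpolation.} We replace the observations by deterministic matrices one at a time. The upper bound uses a fixed path, in the manner of Guerra \cite{Guerra}. The lower bound uses an adaptive path, an idea of Barbier and Macris \cite{BM}.

Let $\theta_1,\dots,\theta_T$ be functions of $L$ with values in $(0,1]$. Put $\Theta_k=T^{-1}\E[\theta_kW]$ and
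\[
B_k=\lambda I+\sum_{t\le k}v_tv_t^\top+\sum_{t>k}\Theta_t,\qquad G_k=(B_k-v_kv_k^\top)^{-1},\qquad X_k=G_k^{1/2}\Theta_kG_k^{1/2}.
\]
Then $B_T=\lambda I+S_N$ and $B_0=\lambda I+\E[\bar\theta W]$, where $\bar\theta=T^{-1}\sum_k\theta_k$. Moreover,
\begin{equation}\label{eq:increment}
\log\det B_k-\log\det B_{k-1}=\log(1+v_k^\top G_kv_k)-\log\det(I+X_k).
\end{equation}
Let $\chi(\theta)=\theta-1-\log\theta$. For $s\ge0$ we have
\begin{equation}\label{eq:legendre}
\log(1+s)\le\theta s+\chi(\theta),\qquad\text{with equality at }\theta=\frac1{1+s}.
\end{equation}

For the upper bound, let every $\theta_k$ be the minimizer $\theta$ in \eqref{eq:dual}. By \eqref{eq:legendre}, the first term on the right of \eqref{eq:increment} has mean at most $\E\Tr X_k+\E\chi(\theta)$. We have $\Tr X_k\le C$. For $k<T$ we also have $\|X_k\|\le1/(T-k)$, because $G_k^{-1}\succeq(T-k)\Theta_k$. Hence
\[
\Tr X_k-\log\det(I+X_k)\le\tfrac12\Tr X_k^2\le\frac C{T-k+1}.
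\]
Summing \eqref{eq:increment} gives $N\Psi_N\le N\Phi(W)+C\log T$.

For the lower bound, note that $G_k$ involves only $\theta_{k+1},\dots,\theta_T$. So we can define, for $k=T,T-1,\dots,1$ in turn,
\[
\theta_k=\bigl(1+T^{-1}\Tr(W\,\E G_k)\bigr)^{-1}.
\]
Use \eqref{eq:onestep}, the bound $\log\det(I+X_k)\le\Tr X_k$, and the equality case of \eqref{eq:legendre}. They show that \eqref{eq:increment} has mean at least $\E\chi(\theta_k)-C(\D(y\mid L)+(K/k)^{1/3})$. Since $\chi$ is convex, summing gives
\[
N\Psi_N\ge\log\det\Bigl(I+\frac{\E[\bar\theta W]}\lambda\Bigr)+T\,\E\chi(\bar\theta)-CT\bigl(\D(y\mid L)+(K/T)^{1/3}\bigr).
\]
By \eqref{eq:dual}, the first two terms add up to at least $N\Phi(W)$.
\end{proof}

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:law} and a variational formula}\label{app:law}

Let $M$ and $M'$ be positive definite solutions, and let $c\ge1$ be minimal such that $M\preceq cM'$. If $c>1$, equation \eqref{eq:MP} gives $M^{-1}\succeq c^{-1}M'^{-1}+\lambda(1-c^{-1})I$, which contradicts minimality. So $M\preceq M'$, and uniqueness follows by symmetry.

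For existence, we may assume that $s=\|\E W\|>0$. Put $a=3q_N$, $b=(\sqrt s+\sqrt a)^2$ and $\gamma=(a+\sqrt{as})^{-1}$. Define
\[
G_0(z)=\frac Iz,\qquad G_{k+1}(z)=\Bigl(zI-\E\frac W{1-T^{-1}\Tr(WG_k(z))}\Bigr)^{-1}.
\]
By induction, $G_k$ is well defined and analytic on each of three regions.
\begin{itemize}
\item On $\operatorname{Im}z>0$, its imaginary part is negative definite. Indeed, the scalar weight multiplying $W$ has nonpositive imaginary part, and the integrand is locally uniformly bounded. The lower half-plane is symmetric.
\item On $\operatorname{Re}z<0$, its real part is negative definite, since the weight has positive real part.
\item On $|z|>b$, its norm is at most $\gamma$, since $b=\gamma^{-1}+s/(1-a\gamma)$.
\end{itemize}
These regions cover $\C\setminus[0,b]$. Also $G_k$ is real on $\R\setminus[0,b]$, and $zG_k(z)\to I$ at infinity. Hence $N^{-1}\Tr G_k(z)=\int(z-x)^{-1}d\nu_k(x)$ for a probability measure $\nu_k$ on $[0,b]$.

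The matrices $-G_k(-\lambda)$ are obtained from $I/\lambda$ by iterating an order-preserving map. They decrease and are bounded below by $(\lambda+s)^{-1}I$, so they converge to a positive definite solution of \eqref{eq:MP}. It follows that $\nu_k$ converges weakly to the required measure, which is determined by its Stieltjes transform on the negative axis. Its mean is read off from $M=\lambda^{-1}I-\lambda^{-2}\E W+O(\lambda^{-3})$. \qed

\medskip
The following formulas are of the type known for the mutual information of random channels; see for example \cite{HLN}.

\begin{lem}
Let $W$ be as in Proposition \ref{prop:law}, and suppose that it is a function of $L$. Then
\begin{equation}\label{eq:dual}
N\Phi(W)=\min_\theta\Bigl\{\log\det\Bigl(I+\frac{\E[\theta W]}\lambda\Bigr)+T\,\E\chi(\theta)\Bigr\},
\end{equation}
where $\theta$ ranges over the functions of $L$ with values in $(0,1]$. For two jointly defined matrices $W,W'$ as in Proposition \ref{prop:law},
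\begin{equation}\label{eq:stability}
|\Phi(W)-\Phi(W')|\le\frac1{\lambda N}\sup_{B=B^\top,\ \|B\|\le1}\E\bigl|\Tr B(W-W')\bigr|.
\end{equation}
\end{lem}

\begin{proof}
For positive definite $M$, let
\[
J_\lambda(M)=\lambda\Tr M-\log\det(\lambda M)-N+T\,\E\log\bigl(1+T^{-1}\Tr(WM)\bigr).
\]
This function tends to infinity at the boundary of the cone and at infinity, and its critical points solve \eqref{eq:MP}. So it is minimized at $M(\lambda)$. The function $\lambda\mapsto\min J_\lambda+N\log\lambda$ is a minimum of affine functions and has the continuous supergradient $\Tr M(\lambda)$. Thus $\min J_\lambda$ has derivative $\Tr M(\lambda)-N/\lambda$, as does $N\Phi(W)$. Both vanish as $\lambda\to\infty$, since $0\le\min J_\lambda\le J_\lambda(I/\lambda)\le3N/\lambda$. Hence $N\Phi(W)=\min J_\lambda$.

Inserting \eqref{eq:legendre} and minimizing first over $M$ gives \eqref{eq:dual}. For \eqref{eq:stability}, note that both minimizers have norm at most $1/\lambda$ and that $\log(1+\cdot)$ is $1$-Lipschitz on $[0,\infty)$.
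\end{proof}

\subsection{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

The first claim is choice (c) with $k=0$. To compute $W_\sigma$, let $\omega_1,\omega_2$ be independent standard Gaussian variables. Then $g_n(x)=\sqrt3\,\E\sgn(x-\sigma_1\omega_1)$. So on $\{\sigma=a\}$,
\[
(W_\sigma)_{nm}=3\,\E\bigl[\sgn(au_n-\sigma_1\omega_1)\sgn(au_m-\sigma_2\omega_2)\bigr].
\]
Given $\sigma_1$ and $\sigma_2$, the two arguments are jointly Gaussian with correlation $t_a\Omega_{nm}$. Sheppard's formula says that the mean product of their signs is $\frac2\pi\arcsin(t_a\Omega_{nm})$.

Now assume that $\sum_{n\ne m}\Omega_{nm}^6=o(N)$. H\"older's inequality gives $\Tr\Omega^2=o(N^{5/3})$, so $\|\Omega\|=o(N)$. Let $W'=s_0(\sigma)I+s_1(\sigma)\Omega$. It has the same diagonal as $W_\sigma$, and $|\arcsin t-t|\le|t|^3$ on $[-1,1]$. So $W_\sigma-W'$ has Frobenius norm $o(\sqrt N)$, and hence trace norm $o(N)$, uniformly in $\sigma$. By \eqref{eq:stability} and Lemma \ref{lem:log}, we may replace $W_\sigma$ by $W'$.

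For $W'$, the numbers $v_i=N^{-1}\Tr(\Omega^iM)\le1/\lambda$ solve \eqref{eq:system} with $(q_N,F^\Omega)$ in place of $(q,\mu)$. The corresponding $\alpha_1$ is bounded away from zero, so the integrands in \eqref{eq:system} are uniformly bounded. Therefore every limit point of $(v_0,v_1)$ solves \eqref{eq:system}.

For uniqueness, note that $v_0>0$, and that $v_1=0$ exactly when $\mu=\delta_0$. Given two solutions $v$ and $v'$, let $c\ge1$ be minimal with $v_i\le cv_i'$ for $i=0,1$. Then $\alpha_i\ge\alpha_i'/c$. If $c>1$, this gives $v_i<cv_i'$ for each nonzero coordinate, a contradiction. So $v\le v'$, and $v=v'$ by symmetry. Finally, the measures $\nu_{W'}$ have mean one, so convergence of $v_0$ for all $\lambda$ implies weak convergence. \qed

\subsection{Proof of Proposition \ref{prop:poisson}}\label{app:poisson}

Write $\bar F(r)=\P(|\xi|>r)$, and let $h_j$ be the columns of $A$. Let $J$ be the index of the largest $|\xi_j|$, and put $U=(1-\bar F(|\xi_J|))^N$. Then $J$ and $U$ are independent and uniformly distributed.

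Darling \cite{Darling} proved that for i.i.d.\ positive variables with a slowly varying tail, the ratio of the sum to the maximum tends to one in probability. Hence $x_n=\sigma h_{nJ}\xi_J(1+o_\P(1))$, uniformly in $n$. By slow variation, $\bar F(|x_n|)/\bar F(|\xi_J|)\to1$ in probability. Since $N\bar F(|\xi_J|)$ is tight,
\[
\bigl(1-\bar F(|x_n|)\bigr)^N=U+o_\P(1).
\]
The left-hand side and $|y_n|/\sqrt3$ are both nondecreasing functions of $|x_n|$. The first is asymptotically uniform on $(0,1)$ and the second is exactly uniform, so their difference tends to zero in $L^2$. With $\tilde y=\sqrt3\,U\sgn(\xi_J)h_J$, we conclude that $\E|y-\tilde y|^2=o(N)$.

By Hoeffding's inequality, $(NT)^{-1}\sum_t|y_t-\tilde y_t|^2\to0$ almost surely. So \eqref{eq:A42} allows us to replace $S_N$ by $T^{-1}\sum_t\tilde y_t\tilde y_t^\top$. This matrix has eigenvectors $h_j$ and eigenvalues $3q_N\sum_{t:J_t=j}U_t^2$. Each eigenvalue converges in law to the stated compound Poisson variable, and Lemma \ref{lem:concentration} completes the proof. \qed

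\subsection{Useful Lemmas}

\begin{lem}[{\cite[Theorem 2]{WW}}]\label{lem:ranks}
For i.i.d.\ observations with continuous marginals and $N/T\to q\in(0,\infty)$, we have $\Lev(F^{R_N},F^{S_N})\to0$ almost surely.
\end{lem}

Indeed, by the Dvoretzky--Kiefer--Wolfowitz inequality, the standardized ranks approach the scores uniformly in $(n,t)$, almost surely. One then applies \cite[Corollary A.42]{BS}: for $N\times T$ matrices $X$ and $Y$,
\begin{equation}\label{eq:A42}
\Lev^4\bigl(F^{XX^\top},F^{YY^\top}\bigr)\le\frac2{N^2}\Tr(XX^\top+YY^\top)\,\Tr\bigl((X-Y)(X-Y)^\top\bigr).
\end{equation}

\begin{lem}[Esseen \cite{Esseen}; see also {\cite[Ch.\ III]{Petrov}}]\label{lem:esseen}
Let $X_1,\dots,X_d$ be independent real random variables, and let $\tilde X_j$ be an independent copy of $X_j$. There is an absolute constant $C$ such that, for all $t>0$,
\[
Q\Bigl(\sum_jX_j;t\Bigr)\le C\Bigl(\sum_j\E\min\bigl((X_j-\tilde X_j)^2/t^2,\,1\bigr)\Bigr)^{-1/2}.
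\]
\end{lem}

\begin{lem}[Efron--Stein inequality, {\cite[Theorem 3.1]{BLM}}]\label{lem:ES}
Let $\Lambda$ be a square-integrable function of finitely many independent variables. For each $j$, let $\Lambda^{(j)}$ be a square-integrable function of all of them except the $j$-th. Then $\Var\Lambda\le\sum_j\E(\Lambda-\Lambda^{(j)})^2$.
\end{lem}

\begin{lem}\label{lem:concentration}
Let $S=T^{-1}\sum_ty_ty_t^\top$, where the $y_t$ are independent and $|y_t|^2\le3N$. For fixed $b$ and $\lambda>0$, each of $F^S((b,\infty))$ and $N^{-1}\log\det(I+S/\lambda)$ differs from its mean by $o(1)$ almost surely.
\end{lem}

\begin{proof}
Changing one $y_t$ changes the first quantity by at most $1/N$, by interlacing. It changes the second by at most $N^{-1}\log(1+3q_N/\lambda)$. Apply the bounded differences inequality \cite[Theorem 6.2]{BLM} and the Borel--Cantelli lemma.
\end{proof}

\begin{lem}\label{lem:log}
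Let $\mu_N$ and $\mu_N'$ be probability measures on $[0,\infty)$ with bounded means. If $\int\log(1+x/\lambda)\,d(\mu_N-\mu_N')\to0$ for every rational $\lambda>0$, then $\Lev(\mu_N,\mu_N')\to0$.
\end{lem}

\begin{proof}
Both sequences are tight, and the logarithm is uniformly integrable. So any pair of subsequential limits has equal logarithmic integrals for rational $\lambda$, and hence for all $\lambda>0$. Differentiating in $\lambda$ shows that the two limits have the same Stieltjes transform.
\end{proof}

\end{document}
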